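\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{How good is pretty good shadow tomography?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grewal, Pelecanos, Spilecki, Tang, and Wright estimate $m$ observables of a state drawn from a known prior using $O(\log^2(m)/\eps^2)$ copies. They apply the pretty good measurement (PGM) of the prior to blocks of random size and take medians. We ask how much these outcomes can reveal when the block sizes and the post-processing are arbitrary. At constant accuracy and in unrestricted dimension, their bound is optimal: an algorithm whose only measurement is the PGM of the given prior needs $\Omega(\log^2 m)$ copies, even if it chooses block sizes adaptively and the observables commute.

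We also show that the randomness in the block size is essential. For small $\eps$ and large $n\eps^2$, and any $K$ block sizes between $n$ and $2n$, the PGM can be unreliable at all of them on a $2^{-O(K)}(n\eps^2)^{-3/2}$ fraction of the prior. With a single block size, taking medians requires $m^{\Omega(1)}$ copies. The hard instances use secret sharing to make the PGM count photons when it should be measuring a phase.
\end{abstract}

{\small\noindent\textbf{A.I.\ disclosure.} This paper, including its proofs, was written by an A.I.\ model.}

\tableofcontents

\section{Introduction}

A good measurement is hard to find. When the unknown state comes from a known prior, however, there is always one within reach: the \emph{pretty good measurement} (PGM)~\cite{Bel75,HW94}. It depends only on the prior and the number of copies, and it responds with a guess for the entire state. If the possible states commute, the guess is a sample from the posterior. One such sample, drawn after seeing $O(\log(m)/\eps^2)$ copies, predicts any $m$ bounded observables to accuracy $\eps$.

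It is tempting to treat the PGM as a posterior sample in general, and for some purposes this is safe. It identifies the state with at most twice the optimal error probability~\cite{BK02}, and it estimates a parameter with at most twice the optimal mean-squared error~\cite{MLW26}. A more demanding test is Aaronson's problem of \emph{shadow tomography}~\cite{Aar18}, in which all $m$ predictions must be accurate at once.

In 2026, Jeronimo, Huang, and Liu~\cite{JHL26} and Grewal, Pelecanos, Spilecki, Tang, and Wright~\cite{GPSTW26} showed that $O(\log^2(m)/\eps^2)$ copies suffice for shadow tomography in any dimension. The average-case algorithm in~\cite[Section 4]{GPSTW26} is especially simple. It splits the copies into $O(\log m)$ blocks, each of a \emph{random} size of order $\log(m)/\eps^2$, runs a PGM on every block, and reports the median prediction for each observable.

Taking a median discards almost everything that these measurements produce. Each outcome describes a whole state, and a cleverer algorithm might recognize the untrustworthy outcomes, compare large blocks against small ones, or use what it has seen to size the next block. This suggests the question we study: \emph{how much information about the observables is contained in the outcomes of the PGM?} Is the second logarithm lost when the outcomes are processed, or is it already lost when the copies are measured?

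\subsection{Results}

We show that it is lost in the measurement. An \emph{instance} of average-case shadow tomography consists of a finite family of finite-dimensional states $\{\rho_x\}$, a prior $p$, and observables $O_1,\dots,O_m$ of norm at most $1$. An algorithm receives copies of $\rho_x$ for $x\sim p$, and it \emph{succeeds} if it estimates every $\tr(O_i\rho_x)$ to within $\pm\eps$. Our lower bounds hold both for the standard PGM and for the \emph{integral} PGM used in~\cite{GPSTW26}; fix either one.

Call an algorithm \emph{PGM-only} if its only access to the state is to repeatedly choose a block size $n$, apply the PGM of $\{p_x,\rho_x^{\otimes n}\}$ to $n$ fresh copies, and read the outcome. It may choose the sizes randomly and adaptively, and it may process the outcomes in any way. Its cost is the largest total number of copies it can use.

\begin{theorem}\label{thm:barrier}
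There is a constant $C$ such that, for all $0<\eps\le 1/3$ and $m\ge\eps^{-C}$, there is an instance with $m$ commuting observables on which every PGM-only algorithm with success probability at least $1/2$ needs
\[
\Omega\left(\frac{\log^2 m}{\eps^2\log(1/\eps)}\right)
\]
copies. For algorithms whose block sizes are multiples of a given integer $k\ge1/\eps^2$, there is such an instance requiring $\Omega(\log^2(m)/\eps^2)$ copies.
\end{theorem}

The algorithm described above is PGM-only, and its block sizes are multiples of such a $k$. Hence it is optimal among algorithms of that form, and at constant $\eps$ it is optimal among all PGM-only algorithms. Since our observables commute, measuring them directly would take only $O(\log(m)/\eps^2)$ copies.

Our next result concerns the source of that algorithm's power. Fix one observable and a distribution on block sizes, and call a state \emph{bad} if the PGM's prediction is off by more than $\eps$ with probability greater than $1/8$. The main lemma of~\cite{GPSTW26} says that for the integral PGM, with block size uniform on
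\begin{equation}\label{eq:sizes}
\{kK,\;k(K+1),\;\dots,\;k(2K-1)\},\qquad k\gtrsim1/\eps^2,
\end{equation}
the bad states have prior probability at most $2e^{-K/128}$. Taking $k\approx1/\eps^2$ makes this exponentially small in the number of copies, and the authors leave open whether the block size really has to be random. It does.

\begin{theorem}\label{thm:bad}
There is a constant $C$ such that the following holds whenever $0<\eps\le1/C$ and $n\eps^2\ge C$. For any $K\ge1$ block sizes in $[n,2n]$, there is an instance with one observable, and a set of states of prior probability at least
\[
C^{-K}\cdot(n\eps^2)^{-3/2},
\]
such that on each of these states, at each of the $K$ sizes, the PGM's prediction is off by more than $\eps$ with probability greater than $1/8$.
\end{theorem}

The mean-squared error bound of~\cite{MLW26} limits the probability of the bad states to $O(1/(n\eps^2))$; see Section~\ref{sec:pgm}. So in the range of Theorem~\ref{thm:bad}, for the integral PGM with the sizes~\eqref{eq:sizes} and $n=kK$, the largest possible probability of a bad state is
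\[
\exp\big(-\Theta(K+\log(n\eps^2))\big).
\]
In other words, the decay is exponential in the number of \emph{different block sizes}, and only polynomial in the number of copies. Removing the randomness from the algorithm is therefore very expensive.

\begin{theorem}\label{thm:median}
There is a constant $C$ such that the following holds. Consider an algorithm that runs the PGM of the given prior an odd number of times and reports the median prediction for each observable. Suppose its block sizes are chosen, independently of the outcomes, from a fixed set of $K$ sizes in $[n,2n]$. If $m\ge C^Kn^C$, then on some instance with $m$ observables and $\eps=1/3$, it succeeds with probability less than $1/2$.
\end{theorem}

Thus, however many runs it makes, such an algorithm needs either $\Omega(\log m)$ different block sizes or blocks of $m^{\Omega(1)}$ copies.

These are lower bounds on a method, and they do not bound the complexity of shadow tomography itself. They also do not cover algorithms that run the PGM for a \emph{modified} prior, as the boosting argument in~\cite[Appendix A]{GPSTW26} does. Our instances have very large dimension, so the theorems concern dimension-free guarantees.

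\paragraph{Related work on the limits of the PGM.}
The authors of~\cite{GPSTW26} report examples on which the overall failure probability of the PGM decays only polynomially, and they suggest on this basis that their extra logarithm is inherent to their approach. Theorem~\ref{thm:barrier} proves a precise form of this suggestion. As they note, a slowly decaying failure probability is consistent with there being no bad states at all, so such examples do not imply Theorem~\ref{thm:bad}. In the other direction, if distinct states in the family have fidelity bounded away from $1$, the PGM's error decays exponentially at every block size, up to a factor of the size of the family~\cite{BK02,HW12}.

\paragraph{Related work in cryptography.}
Our instances use Shamir's secret sharing~\cite{Sha79} and the replicated secret sharing of Ito, Saito, and Nishizeki~\cite{ISN87}. We use the latter to make any $n$ copies reveal the parity of $n$ hidden bits and nothing else. This is a special case of private simultaneous messages~\cite{FKN94} in the ``ad hoc'' setting, where the participants are not known in advance~\cite{BGIK16,BIK17}.

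\section{Background}

This section gives an informal account of the construction. The proofs do not rely on it.

\subsection{Making the PGM measure the wrong thing}

Suppose a prior puts weights $b_1,\dots,b_L$ on linearly independent vectors $\ket{c_1},\dots,\ket{c_L}$ whose sum nearly cancels, leaving a tiny multiple of a unit vector $\ket\star$. What does the PGM do on input $\ket\star$? Producing $\ket\star$ takes all $L$ vectors, and it turns out that the PGM outputs $\ell$ with probability roughly proportional to $1/b_\ell$. It favors the \emph{least} likely label. One can picture $L$ resistors in series, with most of the heat released in the worst conductor.

Now attach an oscillator whose phase $\theta$ we want to estimate. For uniform $\theta$, the average state is diagonal in the photon number $f$, and the weights become functions $b_\ell(f)$. Suppose each $b_\ell$ has a deep \emph{notch} at $f=\ell$. Then on any input containing $\ket\star$, the PGM outputs $\ell=f$. It has counted the photons, and so it learns nothing about the phase.

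A displaced one-photon state has exactly this kind of notch. It plays a role similar to that of the small Fourier modes in the circulant example of~\cite[Section 2.5.2]{GPSTW26}, which was our starting point. That example is not a tensor power, though, and ours must be.

\subsection{Notches from identical copies}

Take $n$ copies of a displaced thermal state. A change of basis moves all of the displacement into one collective oscillator and leaves $n-1$ undisplaced ones. Suppose we were also told whether the total number of thermal excitations is even or odd. By examining the undisplaced oscillators, we could then deduce the parity of the collective one. When this parity is odd and the temperature is low, the collective oscillator is nearly a displaced one-photon state.

Secret sharing lets identical copies carry this one bit. We encrypt the parity of each copy so that exactly $n$ copies reveal the sum and nothing more. The effect disappears with one copy more or fewer, which is why a random block size escapes it.

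\subsection{Many block sizes at once}

To attack $K$ block sizes, we connect $K$ such circuits in parallel. Each conducts a constant factor less than the one before it, and each is disconnected, again by secret sharing, once its block size has passed. At any of the $K$ sizes, the current then flows through the circuit tuned to that size. Every additional size costs a constant factor in the prior probability of $\ket\star$.

This explains the exponent in Theorem~\ref{thm:barrier}. Take $\eps$ constant and suppose the algorithm has $N$ copies. A state of prior probability $e^{-\Theta(\sqrt N)}$ can be hidden from all blocks of size at most $\sqrt N$, and there are fewer than $\sqrt N$ larger blocks to attack. We do not know their sizes, but $N$ has only $e^{O(\sqrt N)}$ partitions, so $e^{O(\sqrt N)}$ observables are enough to try them all.

\section{Preliminaries}

Logarithms are natural. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\|\cdot\|_1$ for both the trace norm and the total variation norm of a signed measure. A \emph{part} of a probability distribution $\mathsf P$ is a measure $\mathsf p$ with $0\le\mathsf p\le\mathsf P$.

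\subsection{Rotated PGMs}\label{sec:pgm}

Let $S=\E_{x\sim p}\rho_x^{\otimes n}$. For $t\in\mathbb R$ and $z=(1+\mathrm it)/2$, the \emph{rotated PGM} with angle $t$ assigns to a set $F$ of labels the operator
\[
M(F)=S^{-z}\Big(\int_F\rho_x^{\otimes n}\,p(\mathrm dx)\Big)S^{-\bar z},
\]
with inverses taken on the support. Since $\tr(M(F)S)=p(F)$, its outcome $\hat x$ is distributed as $p$ when $x$ is. The standard PGM has $t=0$. The integral PGM is the mixture of rotated PGMs with density $\frac\pi2(1+\cosh\pi t)^{-1}$~\cite[Lemma 3.4]{SBT17}. Our main estimates hold uniformly in $t$. For a fixed $t$, the rotated PGM of a tensor product of independent ensembles is the tensor product of their rotated PGMs.

It helps to have a description without inverses, which also makes sense in infinite dimension. Define $A\phi=\int(\rho_x^{\otimes n})^{1/2}\phi(x)\,p(\mathrm dx)$ on square-integrable vector-valued functions $\phi$, so that $AA^\dagger=S$, and let $G=A^\dagger A$. Let $P_F$ be multiplication by the indicator of $F$. Then $V=S^{-z}A$ is a partial isometry, $M(F)=VP_FV^\dagger$, and $V^\dagger A=G^z$. Hence
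\begin{equation}\label{eq:gram}
\Pr[x\in F',\ \hat x\in F]=\|P_F\,G^z\,P_{F'}\|_2^2 .
\end{equation}
In particular, if $X$ is multiplication by $\tr(O\rho_x)$, the mean-squared error of the prediction is $\|[X,G^z]\|_2^2$. For $t=0$ this is at most $2/n$~\cite{MLW26}; see~\cite[Section 2.4]{GPSTW26}. Expanding in an eigenbasis of $G$ and using $|a^z-b^z|^2\le(1+t^2)(\sqrt a-\sqrt b)^2$ shows that it is $O(1/n)$ for the integral PGM too.

\subsection{Oscillators}\label{sec:osc}

An oscillator has photon-number basis $\ket0,\ket1,\dots$, annihilation operator $\hat a$, and displacement operators $D(b)=\exp(b\hat a^\dagger-\bar b\hat a)$. For $0<\lambda\le1/2$, let
\[
\tau=(1-\lambda)\sum_{j\ge0}\lambda^j\ketbra j,\qquad
\tau_\odd=(1-\lambda)\sum_{j\text{ odd}}\lambda^j\ketbra j,
\]
and write $\tau(b)=D(b)\tau D(b)^\dagger$ and $\tau_\odd(b)=D(b)\tau_\odd D(b)^\dagger$. Put $\bar n=\lambda/(1-\lambda)\le1$. We use three standard facts.
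\begin{enumerate}
\item The photon number of the coherent state $D(b)\ket0$ is Poisson with mean $|b|^2$.
\item The state $\tau(b)$ is a mixture of coherent states whose amplitude is complex Gaussian with mean $b$ and variance $\bar n$. Its photon number $f$ therefore satisfies $\E(f-|b|^2)^2\le3|b|^2+3$.
\item There is a unitary on $n$ oscillators that preserves the total photon number and conjugates $D(b)^{\otimes n}$ to $D(\sqrt n\,b)\otimes I$ for every $b$. After applying it, we call the first oscillator \emph{collective} and the others \emph{internal}.
\end{enumerate}

Our observables are built from the operator
\[
U=\frac1\pi\int\frac b{|b|}\,D(b)\ketbra0D(b)^\dagger\,\mathrm d^2b ,
\]
which has norm at most $1$ because the coherent states resolve the identity. For $\beta\ge0$,
\[
\tr\big(U\tau(\beta e^{\mathrm i\theta})\big)=g(\beta)e^{\mathrm i\theta},\qquad g(\beta)=\E\,\mathrm{Re}\frac{\beta+Z}{|\beta+Z|},
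\]
where $Z$ is a centered complex Gaussian of variance $1+\bar n$. We have $g(0)=0$, $g'(\beta)=\E[(\mathrm{Im}\,Z)^2/|\beta+Z|^3]>0$, and $g(\beta)\to1$ as $\beta\to\infty$. In particular, $g(\beta)=\Omega(\beta)$ on any bounded interval. All of this is uniform in $\lambda$.

An \emph{ideal instance} is like an instance, except that its states may involve finitely many oscillators, and its labels may include finitely many independent uniform phases on which the states depend continuously. We work with ideal instances and make them finite at the end, using the following lemma. It is proved in Appendix~\ref{app:finite}.

\begin{lemma}\label{lem:finite}
Fix an ideal instance, a bound $N$, and $\zeta>0$. Rounding the phases finely enough and truncating the oscillators at a large enough photon number gives an instance with the following properties. Every value $\tr(O_i\rho_x)$ changes by at most $\zeta$. For every $n\le N$, the distribution of the (rounded) PGM outcome given $x$ changes by at most $\zeta$ in total variation, on average over $x\sim p$.
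\end{lemma}

\section{Hard instances for the PGM}

All three theorems follow from one construction. It contains rare \emph{target} states whose phase the PGM fails to see, both at all small block sizes and at a chosen list of large ones.

\begin{lemma}\label{lem:key}
For every $0<\eta\le1/4$, there are constants $\lambda\le1/32$ and $C_\eta$ such that the following holds. Let $0\le n_0<n_1<\dots<n_K$ be integers with $K\ge1$, let $\beta>0$ satisfy $\beta^2n_1\ge C_\eta$, and let $0<\gamma<1$ and $0<\mu\le1/2$. Then there is an ideal ensemble with labels $(y,\theta,\omega)$. The three coordinates are independent, $y$ and $\omega$ range over finite sets, and $\theta$ is a uniform phase. Each state contains one oscillator, with reduced state $\tau(\beta_ye^{\mathrm i\theta})$. There is a value $y=\star$ with $\beta_\star=\beta$ and
\begin{equation}\label{eq:mass}
\Pr[y=\star]\ge\mu\,C_\eta^{-K}(\beta^2n_K)^{-3/2}.
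\end{equation}
For every $\omega$ and every rotated PGM on $n$ copies, the outcome distribution $\mathsf P_\theta$ on input $(\star,\theta,\omega)$ satisfies the following.
\begin{enumerate}
\item[(a)] If $n\le n_0$, then $\mathsf P_\theta$ has a part of mass at least $1-\sqrt{2\mu}\,e^{C_\eta\beta^2n}$ that does not depend on $\theta$.
\item[(b)] If $n\in\{n_1,\dots,n_K\}$, then $\mathsf P_\theta$ has a part $\mathsf p_\theta$ of mass
\[
q_n\ge\tfrac{1-\eta}2\cdot n\gamma(1-\gamma)^{n-1}
\]
with $\|\mathsf p_\theta-\nu\|_1\le\eta q_n$. Here $q_n$ and the measure $\nu$ do not depend on $\theta$. Moreover, $\nu$ is invariant under shifts of the output phase $\hat\theta$ and is supported on outputs with $\beta_{\hat y}\ge\beta/2$.
\end{enumerate}
\end{lemma}

We first deduce the theorems, starting with the two that need only part (b).

\begin{proof}[Proof of Theorem~\ref{thm:bad}, assuming Lemma~\ref{lem:key}]
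Apply the lemma to the given sizes with $\eta=0.01$, $n_0=0$, $\mu=1/2$, and $\gamma=1-2^{-1/n}$. For $n'\in[n,2n]$ and $u=(n'/n)\log2$,
\[
n'\gamma(1-\gamma)^{n'-1}=n'(2^{1/n}-1)e^{-u}\ge ue^{-u}\ge\tfrac12\log2,
\]
so $q_{n'}\ge0.17$ at each given size. Take the observable $O=\mathrm{Re}\,U=(U+U^\dagger)/2$, and let $\beta$ be a large constant multiple of $\eps$. The prediction is $g(\beta_{\hat y})\cos\hat\theta$. Under $\nu$, the phase $\hat\theta$ is uniform given $\hat y$, and $g(\beta_{\hat y})\ge g(\beta/2)$ is at least a large multiple of $\eps$. So we can arrange that at most a $0.01$ fraction of $\nu$ gives a prediction within $2\eps$ of the truth.

Hence, on every target state and at every given size, the error exceeds $2\eps$ with probability at least $0.17\cdot(0.99^2-0.01)>0.16$. Now apply Lemma~\ref{lem:finite} with a small enough $\zeta$. For at least half of the target states, by prior mass, the error still exceeds $\eps$ with probability greater than $1/8$ at all $K$ sizes. The theorem follows from~\eqref{eq:mass}.
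\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}, assuming Lemma~\ref{lem:key}]
Keep $n_0,\mu,\gamma$ as above, take $\eta=1/3000$, and let $\beta$ be a constant with $\beta^2\ge C_\eta$ and $g(\beta)^{30}\ge0.9$. Form the tensor product of $30$ independent ensembles, with the observable $\mathrm{Re}\,U^{\otimes30}$. With probability $\frac16\Pr[y=\star]^{30}$, all factors are targets and their phases sum to within $\pi/6$ of zero. The true value is then at least $0.77$.

Consider one run on such a state, and condition on its size and rotation angle. Its outcome distribution is a product of $30$ measures, each of the form $\mathsf p_\theta+(\text{remainder})$. Replacing each $\mathsf p_\theta$ by its $\nu$ changes the product by at most $(1+\eta)^{30}-1<0.011$ in norm. Now expand the product. The term consisting only of remainders has mass at most $0.83^{30}<0.01$, and in every other term the sum of the output phases is uniform. Since $\arccos(0.4)/\pi<0.37$, the prediction exceeds $0.4$ with probability less than $1/2$. The median is therefore at most $0.4$, and so is wrong, with probability at least $1/2$.

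Finally, take a tensor product of $m$ independent such systems, with one observable each. Given the sizes and angles of all runs, they fail independently. If $m\ge12\Pr[y=\star]^{-30}$, the algorithm succeeds with probability at most $1/e$, even at accuracy $0.36$. Now use~\eqref{eq:mass} and Lemma~\ref{lem:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}, assuming Lemma~\ref{lem:key}]
Let $h\ge\log(1/\eps)$ be an integer larger than a suitable absolute constant, and set
\[
n_0=\lceil h/\eps^2\rceil,\qquad R=\lfloor h/\log(1/\eps)\rfloor,\qquad N=Rn_0,\qquad k=1 .
\]
For the second statement of the theorem, use the given $k$ and set $R=h$ instead. We will construct an instance with $e^{O(h)}$ observables that defeats every algorithm of cost at most $N$. Choosing $h$ to be a small constant times $\log m$, and padding with zero observables, then proves the theorem.

Call a block \emph{large} if its size exceeds $n_0$. The \emph{profile} of an execution is the multiset of sizes of its large blocks. It has fewer than $R$ elements, and their sum is at most $N$.

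\emph{There are few profiles.} Divide the sizes by $k$, pad with zeros to length $R$, sort them in increasing order, and add $1,\dots,R$. This injectively produces a set of $R$ distinct positive integers with sum at most $N/k+R^2$. There are at most $(N/k+R^2)^R/R!$ ordered $R$-tuples of positive integers with such a sum, and each set gives $R!$ of them. So the number $P$ of profiles satisfies
\[
P\le\big(e^2(1+N/(kR^2))\big)^R=e^{O(h)},
\]
because $N/(kR^2)$ is $O(\eps^{-3})$ in the first case and at most $2$ in the second.

\emph{One profile.} Define the \emph{data} of a profile to be one PGM outcome for each of its large blocks, together with $N$ outcomes for every size $n\le n_0$. For the integral PGM, the data also include the rotation angles, on which we condition. Apply Lemma~\ref{lem:key} to the distinct sizes in the profile (or to the size $n_0+1$, if it is empty), with $\eta=1/4$ and $\gamma=1/n_0$. Let $\beta$ be a constant multiple of $\eps$ large enough that $g(\beta)\ge2.4\eps$. Then $\beta^2n_0=\Theta(h)$, so the lemma applies. Since $N=e^{O(h)}$, we can choose $\mu=e^{-O(h)}$ so that the mass in (a) is at least $1-1/(2N^2)$. By~\eqref{eq:mass}, $\Pr[y=\star]\ge e^{-O(h)}$.

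Compare the data on the inputs $(\star,\theta,\omega)$ and $(\star,\theta+\pi,\omega)$. At a large size $n$, part (b) shows that the two outcome distributions have a common part of mass at least
\[
(1-\eta)q_n\ge\tfrac14e^{-2n/n_0}.
\]
The outcomes are independent given the input, and at most $N^2$ of them come from small blocks. So the two distributions of the data have a common part of mass at least $\frac12\cdot4^{-R}e^{-2R}$. For $|\theta|\le\pi/3$, the observable $\mathrm{Re}\,U$ has value at least $1.2\eps$ on one input and at most $-1.2\eps$ on the other. Hence \emph{every} function of the data misses the true value by more than $1.1\eps$ with probability at least $\alpha$, where $\alpha=e^{-O(h)}$ does not depend on the profile or the angles.

\emph{All profiles.} For each profile, take $J=\lceil\alpha^{-1}\log(4P)\rceil$ independent copies of its ensemble. Our instance is the tensor product of all $PJ=e^{O(h)}$ ensembles, with the observable $\mathrm{Re}\,U$ on each factor. These observables commute. Given the angles, the pairs consisting of one factor's label and that factor's outcomes are independent, so the posterior is a product across the factors. Thus, for any fixed profile, any function of its data is $1.1\eps$-accurate on all observables with probability at most $(1-\alpha)^J\le1/(4P)$.

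Now consider an adaptive algorithm, and fix its coins. Draw $N$ outcomes for every size $n\le N$ in advance, and let the algorithm read them in order as it requests them. On the event that it ends with a given profile, its output agrees with a fixed function of that profile's data, obtained by simulating it. A union bound over profiles shows that it is $1.1\eps$-accurate with probability at most $1/4$. Lemma~\ref{lem:finite}, with $\zeta$ small compared to $\eps$ and $1/N^2$, finishes the proof.
\end{proof}

It remains to prove Lemma~\ref{lem:key}. We begin with the ensemble.

\subsection{The construction}

We will choose a constant $B\ge2$ depending on $\eta$, and then $\lambda\le1/32$ depending on $B$ and $\eta$. Until Appendix~\ref{app:finite}, the constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $B$. For $1\le i\le K$, define
\[
r_i=\beta\sqrt{n_i},\qquad W_i=\{\ell\in\mathbb Z:|\ell-r_i^2|\le Br_i\},\qquad L_i=|W_i|,\qquad\kappa_i^2=\lambda^{5i}/r_K .
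\]
We take $C_\eta\ge4B^2$, so that $r_i\ge2B$ and every $\ell\in W_i$ is at least $r_i^2/2$. Note that $L_i=\Theta(r_i)$.

\paragraph{Types.}
The \emph{control space} has an orthonormal basis consisting of $\ket\star$ and the vectors $\ket{i,\ell}$ for $1\le i\le K$ and $\ell\in W_i$. Each type $y$ has an amplitude, an unnormalized control vector, and a weight:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
\text{type }y&\beta_y&\ket{c_y}&w_y\\\hline
\text{target }\star&\beta&\ket\star&\lambda^{5(K+1)}/r_K^2\\
\text{notch }(i,\ell),\ \ell\in W_i&\sqrt{\ell/n_i}&\ket{i,\ell}&1\\
\text{link }(i,0)&\beta&\kappa_i\ket\star+L_i^{-1/2}\sum_{\ell\in W_i}\ket{i,\ell}&1/r_i\\
\text{decoy}&0&\ket\star&
\end{array}
\]
The types $(i,\cdot)$ form \emph{branch $i$}, and the decoy alone forms branch $0$. The decoy has prior probability $1-\mu$. The remaining probability $\mu$ is divided among the other types in proportion to $w_y\|c_y\|^2$. These numbers sum to $O(Kr_K)$, which proves~\eqref{eq:mass}.

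\paragraph{Secrets.}
Let $\F$ be a finite field so large that $n_K$ uniform elements of $\F\setminus\{0\}$ are distinct with probability at least $1-\eta$. We call its nonzero elements \emph{slots}. The coordinate $\omega$ consists of the following independent, uniformly random objects.
\begin{itemize}
\item For $0\le j\le K$, a polynomial $\pi_j$ over $\F$ of degree at most $n_j$ with $\pi_j(0)=0$.
\item For $1\le j\le K$ and every set $T$ of $n_j$ slots, a \emph{pad} $z_{j,T}\in\F_2^T$ of even weight.
\end{itemize}

\begin{definition}[The state $\rho_{y,\theta,\omega}$]
One copy consists of three registers, prepared with fresh randomness as follows.
\begin{enumerate}
\item \emph{Oscillator.} Draw $v\ge0$ with probability $(1-\lambda)\lambda^v$, and prepare $D(\beta_ye^{\mathrm i\theta})\ket v$.
\item \emph{Control.} With probability $\gamma$, prepare $\ket{c_y}/\|c_y\|$. Otherwise prepare an extra basis state, which we call empty.
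\item \emph{Tag.} Draw a uniform slot $a$. Record the following classically:
\begin{itemize}
\item the slot $a$, and all pads $z_{j,T}$ with $a\notin T$;
\item for $0\le j\le K$, the \emph{share} $\mathbf 1[y\text{ is in branch }j]+\pi_j(a)$;
\item for $1\le j\le K$, the \emph{ciphertext} $s_j+\sum_{T\ni a}z_{j,T}(a)\in\F_2$, where $s_j=v\bmod2$ if $y$ is a notch in branch $j$, and $s_j$ is a fresh uniform bit otherwise.
\end{itemize}
\end{enumerate}
\end{definition}

The ensemble has two symmetries. Shifting $\theta$ corresponds to rotating the phase of the oscillator. Adding a fixed $\omega'$ to $\omega$ corresponds to a permutation of the tags. Both preserve the prior, so every rotated PGM is covariant under both. In particular, the operator $M_y$ for the event that the output has type $y$ commutes with both.

\subsection{Proof of Lemma~\ref{lem:key}}

\paragraph{Small blocks.}
Let $n\le n_0$. The decoy states are invariant under phase rotations, and so is $S$. Hence the restriction of $\mathsf P_\theta$ to decoy outputs does not depend on $\theta$. It remains to bound the probability $e_\star$ of any other output. By symmetry, $e_\star$ does not depend on $\omega$, so we may average over $\omega$.

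The values of $\pi_0$ at up to $n_0$ distinct slots are independent and uniform. After averaging, therefore, the tags and controls of the target and the decoy have the same state, and are independent of the oscillators. The oscillators are Gaussian mixtures of coherent states in both cases, and the likelihood ratio between the two mixing distributions has second moment $e^{2n\beta^2/\bar n}$ under the decoy. The output is a non-decoy with overall probability $\mu$, and so with probability at most $2\mu$ on a random decoy input. By Cauchy--Schwarz, $e_\star^2\le2\mu\,e^{2n\beta^2/\bar n}$. This proves (a) once $C_\eta\ge1/\bar n$.

\medskip
Now fix $n=n_i$ with $i\ge1$, and write $r=r_i$, $L=L_i$, and $\kappa=\kappa_i$. Part (b) uses three ingredients, which are proved in Section~\ref{sec:deferred}.

\paragraph{Ingredient 1.}
On a suitable subspace, the $n$ copies look like a single oscillator and a single control. Call a type \emph{active} if it is the target or belongs to a branch $j\ge i$.

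\begin{lemma}\label{lem:sector}
There is a projector $\Pi$ on the $n$ copies that acts trivially on the collective oscillator and commutes with both symmetries, with each $\rho_{\star,\theta,\omega}^{\otimes n}$, and with each $\E_\omega\rho_{y,\theta,\omega}^{\otimes n}$. Its range factors as $\mathcal R\otimes(\text{collective oscillator})\otimes(\text{control space})$, and
\[
\Pi\,\E_\omega\rho_{y,\theta,\omega}^{\otimes n}=\Xi\otimes\sigma_{y,\theta}\otimes\frac{\ketbra{c_y}}{\|c_y\|^2},
\qquad
\sigma_{y,\theta}=\begin{cases}
\tau_\odd(\sqrt\ell\,e^{\mathrm i\theta})&\text{if $y$ is a notch }(i,\ell),\\
\frac12\tau(\sqrt n\,\beta_ye^{\mathrm i\theta})&\text{for other active }y,\\
0&\text{for inactive }y.
\end{cases}
\]
Here $\Xi\succeq0$ does not depend on $y$ or $\theta$, and $\tr\Xi\ge(1-\eta)\,n\gamma(1-\gamma)^{n-1}$.
\end{lemma}

Averaging $\sigma_{y,\theta}$ over $\theta$ makes it diagonal in the photon number $f$. So on the support of $\Xi$, the operator $M_y$ acts as $\sum_f\ketbra f\otimes M_y^{(f)}$, where
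\[
M_y^{(f)}=S_f^{-z}\,b_y\ketbra{c_y}\,S_f^{-\bar z},\qquad S_f=\sum_{y\text{ active}}b_y\ketbra{c_y},\qquad b_y=w_y\bra f\sigma_{y,0}\ket f .
\]

\paragraph{Ingredient 2.}
The weights $b_y$ have the notches we promised.

\begin{lemma}\label{lem:notch}
Let $r\ge2B$, and let the integer $f$ and the real number $u$ lie within $Br$ of $r^2$. Then
\[
\bra f\tau(\sqrt u)\ket f=\Theta\Big(\frac1r\Big),\quad
\bra f\tau_\odd(\sqrt u)\ket f=\Omega\Big(\frac{\lambda(f-u)^2}{r^3}\Big),\quad
\bra f\tau_\odd(\sqrt f)\ket f=\Theta\Big(\frac{\lambda^3}{r^3}\Big).
\]
\end{lemma}

Every active type satisfies $|n\beta_y^2-r^2|\le Br$; for a notch in branch $j\ge i$, the left side is at most $(r^2/r_j^2)Br_j$. Fix $f\in W_i$ and put $b=b_{(i,f)}$. The lemma gives
\begin{equation}\label{eq:weights}
b=\Theta(\lambda^3/r^3),\qquad b_{(i,\ell)}=\Omega(\lambda(f-\ell)^2/r^3)\ \text{ for }\ell\in W_i,\qquad b_y=\Theta(w_y/r)
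\end{equation}
for all other active $y$. For small $\lambda$, then, $b$ is the smallest weight of any active notch.

\paragraph{Ingredient 3.}
If the average state has just one weak direction, and essentially one type contributes to it, then the PGM attributes that direction to that type.

\begin{lemma}\label{lem:weak}
Let $S=S'+S''$ with $S',S''\succeq0$ on a finite-dimensional space. Let $\ket u$ be a unit vector, $s>0$, and $0\le\zeta\le1/3$. Suppose that
\[
\bra uS'\ket u\le s,\qquad\bra uS''\ket u\le\zeta s,\qquad S\succeq(1-\zeta)sI,
\]
and that the second smallest eigenvalue of $S$ is at least $2s$. Then $\bra uS^{-z}S''S^{-\bar z}\ket u\le36\zeta$ whenever $\mathrm{Re}\,z=1/2$.
\end{lemma}

We apply this on the span of the active control vectors, with $S=S_f$, $S'=b\ketbra{i,f}$,
\[
s=\kappa^2Lb=\Theta\Big(\frac{\lambda^{5i+3}}{r_Kr^2}\Big),\qquad\text{and}\qquad\ket u\propto\ket\star-\kappa\sqrt L\,\ket{i,f}.
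\]
Note that $\kappa^2L=O(\lambda^5)$, and clearly $\bra uS'\ket u\le s$. The vector $\ket u$ is orthogonal to the link of branch $i$ and to all notches other than $(i,f)$. Hence, by~\eqref{eq:weights},
\[
\bra uS''\ket u\le\sum_{j>i}\kappa_j^2\,b_{(j,0)}+b_\star=O\Big(\frac1{r_Kr^2}\Big)\sum_{j=i+1}^{K+1}\lambda^{5j}=O(\lambda^2s).
\]
The notches alone give $S_f\succeq b\,(I-\ketbra\star)$. So the second smallest eigenvalue is at least $b\ge2s$. For the smallest eigenvalue, write
\[
\ket\star=\frac1\kappa\ket{c_{(i,0)}}-\frac1{\kappa\sqrt L}\sum_{\ell\in W_i}\ket{i,\ell}.
\]
By Cauchy--Schwarz, $\ketbra\star\preceq(\Lambda/s)S_f$, where
\[
\Lambda=\frac{Lb}{b_{(i,0)}}+\sum_{\ell\in W_i}\frac b{b_{(i,\ell)}}=O(\lambda^3)+1+O(\lambda^2)\sum_{\ell\ne f}\frac1{(f-\ell)^2}=1+O(\lambda^2).
\]
Adding the two operator inequalities gives $I\preceq(\Lambda+\kappa^2L)S_f/s$. Thus Lemma~\ref{lem:weak} applies with $\zeta=O(\lambda^2)$. Since $\|\ket u-\ket\star\|^2=O(\lambda^5)$, we conclude that
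\begin{equation}\label{eq:count}
\sum_{y\ne(i,f)}\bra\star M_y^{(f)}\ket\star=O(\lambda^2)\qquad\text{for all }f\in W_i .
\end{equation}
That is, the PGM counts the photons in the collective oscillator.

\paragraph{Losing the phase.}
We finish with a form of number--phase uncertainty. Let $\xi=\Pi\rho_{\star,\theta,\omega}^{\otimes n}$, and let $\mathsf p_\theta(F)=\tr(M(F)\xi)$. By Lemma~\ref{lem:sector}, this is a part of $\mathsf P_\theta$, and its mass is $q_n=\frac12\tr\Xi$. If $y$ is a notch $(i,\ell)$, let $Q_y$ project onto $\ell$ photons in the collective oscillator. For all other types, let $Q_y=0$. Writing $F_y$ for the labels of type $y$ in $F$, define
\[
\nu(F)=\sum_y\tr\big(M(F_y)\,Q_y\xi Q_y\big).
\]
Each $Q_y\xi Q_y$ is independent of $\theta$ and invariant under phase rotations. By covariance, $\nu$ has all the properties required in (b). Its mass is at most $q_n$.

To compare the two measures, consider
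\[
\Delta=\sum_y\tr\big(M_y(I-Q_y)\,\xi\,(I-Q_y)\big).
\]
By symmetry $\Delta$ does not depend on $\omega$, so we may replace $\xi$ by its average $\Xi\otimes\frac12\tau(re^{\mathrm i\theta})\otimes\ketbra\star$. This gives
\[
\Delta=q_n\sum_f\bra f\tau(r)\ket f\sum_{y:\,Q_y\ket f=0}\bra\star M_y^{(f)}\ket\star\le q_n\big(4/B^2+O(\lambda^2)\big),
\]
using Chebyshev's inequality for $f\notin W_i$ and~\eqref{eq:count} for $f\in W_i$. Choose $B$ and then $\lambda$ so that $\Delta\le\eta^2q_n/4$.

In the notation of Section~\ref{sec:pgm}, let $P_y$ project onto the labels of type $y$, and set
\[
\psi=V^\dagger\xi^{1/2},\qquad\psi'=\sum_yP_yV^\dagger Q_y\xi^{1/2}.
\]
Then $\mathsf p_\theta(F)=\|P_F\psi\|_2^2$, $\nu(F)=\|P_F\psi'\|_2^2$, and $\|\psi-\psi'\|_2^2=\Delta$. By Cauchy--Schwarz,
\[
\|\mathsf p_\theta-\nu\|_1\le\|\psi-\psi'\|_2\big(\|\psi\|_2+\|\psi'\|_2\big)\le2\sqrt{\Delta q_n}\le\eta q_n .
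\]
This proves (b).\qed

\subsection{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:sector}]
Suppose the $n$ slots are distinct, and let $T$ be the set of them. For $j<i$, we have at least $n_j+1$ shares, so interpolation recovers the bit $\mathbf 1[y\text{ is in branch }j]$. Also, every pad $z_{i,T'}$ with $T'\ne T$ appears on some copy, while $z_{i,T}$ appears on none. Subtracting the known pads from the $i$-th ciphertexts leaves the vector $(s_i^{(a)}+z_{i,T}(a))_{a\in T}$, where $s_i^{(a)}$ is the bit of the copy in slot $a$. Call the sum of its entries the \emph{announced parity}. It equals $\sum_as_i^{(a)}$.

Let $\Pi$ project onto the event that
\begin{itemize}
\item the slots are distinct, and the interpolated bits for all $j<i$ are zero;
\item exactly one control is nonempty;
\item the announced parity plus the number of internal photons is odd.
\end{itemize}
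The interpolated bits and the announced parity are unchanged when $\omega$ is shifted, so $\Pi$ commutes with both symmetries. The space $\mathcal R$ holds the tags, the position of the nonempty control, and the internal oscillators. The tags and the pattern of empty controls are classical. For a target, the internal oscillators are in the state $\tau^{\otimes(n-1)}$, independent of everything else. Hence $\Pi$ commutes with $\rho_{\star,\theta,\omega}^{\otimes n}$. It annihilates the states of the inactive types.

Now let $y$ be active, condition on distinct slots, and average over $\omega$. The shares with $j\ge i$ are uniform, and those with $j<i$ are shares of zero. The ciphertexts with $j<i$ are uniform, since $y$ is not in branch $j$. For $j>i$, choose a set $T'\supsetneq T$ of $n_j$ slots. The pad $z_{j,T'}$ appears on no copy, and its restriction to $T$ is uniform, so these ciphertexts are uniform too. Finally, $z_{i,T}$ makes the $i$-th ciphertexts uniform subject to the announced parity. In summary, the tags amount to the announced parity together with data that are independent of $y$, of $\theta$, and of the other registers.

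For $e\in\F_2$, let $\tau_e$ be the component of $\tau^{\otimes(n-1)}$ whose photon number has parity $e$. If $y$ is not a notch in branch $i$, the announced parity is an independent uniform bit. The subnormalized state of the oscillators with internal parity $e$ and announced parity $e+1$ is then $\tau_e\otimes\frac12\tau(\sqrt n\beta_ye^{\mathrm i\theta})$.

If $y$ is a notch $(i,\ell)$, the announced parity is the parity of the total photon number before displacement. The change to collective and internal oscillators preserves both this parity and $\tau^{\otimes n}$. So the state commutes with the internal parity, and its component with internal parity $e$ and announced parity $e+1$ is $\tau_e\otimes\tau_\odd(\sqrt\ell e^{\mathrm i\theta})$.

In both cases the factor on $\mathcal R$ is the same. As $\tr\tau_0+\tr\tau_1=1$, its trace is the probability that the slots are distinct and exactly one control is nonempty.
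\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:notch}]
Write $\Poi_u(f)=e^{-u}u^f/f!$. This is maximized at $u=f$, and $\frac1{3\sqrt f}\le\Poi_f(f)\le\frac1{\sqrt f}$ by Stirling's formula. Also $\Poi_u(f)\ge e^{-(f-u)^2/u}\,\Poi_f(f)$. Thus $\Poi_u(f)=\Theta(1/r)$ in the given range.

Since $\tau(\sqrt u)$ is a mixture of coherent states and $\tau\succeq\frac12\ketbra0$, we have $\frac12\Poi_u(f)\le\bra f\tau(\sqrt u)\ket f\le\Poi_f(f)$. This is the first estimate. Next, $D(\sqrt u)\ket1=(\hat a^\dagger-\sqrt u)D(\sqrt u)\ket0$ gives
\[
|\bra fD(\sqrt u)\ket1|^2=\Poi_u(f)\cdot(f-u)^2/u ,
\]
which implies the second estimate.

For the third, let $v_j=\bra jD(\sqrt f)^\dagger\ket f$, so that $|v_0|^2=\Poi_f(f)$. The vector $v$ is annihilated by $D(\sqrt f)^\dagger(\hat a^\dagger\hat a-f)D(\sqrt f)=\hat a^\dagger\hat a+\sqrt f(\hat a+\hat a^\dagger)$. In coordinates,
\[
jv_j+\sqrt f\,\big(\sqrt j\,v_{j-1}+\sqrt{j+1}\,v_{j+1}\big)=0 .
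\]
The cases $j=0,1,2$ give $v_1=0$ and $|v_3|^2=\frac2{3f}|v_0|^2$, which proves the lower bound.

In general, $|v_{j+1}|\le|v_{j-1}|+\sqrt{j/f}\,|v_j|$. For $j\le f$, this first gives $|v_j|\le2^j|v_0|$ by induction. Summing it over even indices, starting from $v_1=0$, then gives
\[
|v_j|\le4^j|v_0|/\sqrt f\qquad\text{for odd }j\le f.
\]
For $j>f$ this bound is trivial, as its right side exceeds $1$. Therefore
\[
\bra f\tau_\odd(\sqrt f)\ket f\le\frac{|v_0|^2}f\sum_{j\ge3}(16\lambda)^j=O(\lambda^3/r^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $s_0$ be the smallest eigenvalue of $S$, so that $(1-\zeta)s\le s_0\le(1+\zeta)s$. Write $\ket u=\ket{u_0}+\ket{u_1}$, where $\ket{u_0}$ is the component in the corresponding eigenspace. Then
\[
\bra{u_1}(S-s_0)\ket{u_1}=\bra uS\ket u-s_0\le2\zeta s .
\]
On the orthogonal complement of that eigenspace, $S\succeq2sI$, and hence $S-s_0I\succeq S/3$. It follows that $\bra{u_1}S\ket{u_1}\le6\zeta s$ and $\|u_1\|^2\le3\zeta$. Since $S''\preceq S$, the operator $\sqrt{S''}\,S^{-\bar z}$ is a contraction, and so
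\begin{align*}
\big\|\sqrt{S''}\,S^{-\bar z}u\big\|
&\le s_0^{-1/2}\big\|\sqrt{S''}\,u_0\big\|+\|u_1\|
\le s_0^{-1/2}\Big(\big\|\sqrt{S''}\,u\big\|+\big\|\sqrt S\,u_1\big\|\Big)+\|u_1\|\\
&\le\Big(\sqrt{3/2}\,(1+\sqrt6)+\sqrt3\Big)\sqrt\zeta\le6\sqrt\zeta .\qedhere
\end{align*}
\end{proof}

\appendix

\section{Making the instances finite}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
For an integer $Q$, round each phase to a multiple of $2\pi/Q$, project each oscillator onto fewer than $Q$ photons, and renormalize. Call the resulting state $\rho_x^{(Q)}$. The label set is compact and the states depend continuously on the label, so $\rho_x^{(Q)}\to\rho_x$ in trace norm, uniformly in $x$. Compress the observables to the truncated space. They still have norm at most $1$, those on different tensor factors still commute, and their values converge uniformly.

View $\{\rho_x^{(Q)}\}$ as an ensemble on the original label set. Its PGM, followed by rounding, is the PGM of the finite instance. Fix $n$, and let $A_Q$ and $G_Q$ be its operators from Section~\ref{sec:pgm}. By the Powers--St{\o}rmer inequality,
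\[
\|A_Q-A\|_2^2\le\E_x\big\|(\rho_x^{(Q)})^{\otimes n}-\rho_x^{\otimes n}\big\|_1\to0 .
\]
Hence $G_Q\to G$ in operator norm. The function $u\mapsto u^z$ is continuous on $[0,1]$, so $G_Q^z\to G^z$ in operator norm as well. Since $\|G_Q^z\|_2=\|G^z\|_2=1$, the convergence also holds in Hilbert--Schmidt norm. By~\eqref{eq:gram}, the joint distributions of $(x,\hat x)$ differ in total variation norm by at most $2\|G_Q^z-G^z\|_2$, which tends to zero. This handles each rotated PGM, and dominated convergence handles the integral PGM. Finally, take $Q$ large enough for all $n\le N$.
\end{proof}

\end{document}
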